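# An Asymptotically Exact Fuzzy $H_\infty$ Filter Design Method for T–S Systems with Unmeasured Time-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $H_\infty$ filtering, with uniform exponential stability, for continuous-time Takagi–Sugeno (T–S) systems. The delay is unmeasured and has given upper bounds on its size and rate. The membership vector is measured and may vary arbitrarily in a given compact set. We construct two sequences of finite linear matrix inequality (LMI) problems that are asymptotically necessary and sufficient when the filter order is free. The first returns filters with the plant's own rules and membership functions, and its attenuation levels converge to the best level of all such filters. The second returns fuzzy filters with dynamic membership functions, and its levels converge to the best level of all causal finite-gain filters that are linear in the measurement. An example shows that the second optimum can be smaller than the first by an arbitrarily large factor. The size of the problems grows exponentially in a power of the inverse accuracy.

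## I. Introduction

An $H_\infty$ filter estimates a signal with a guaranteed ratio between error energy and disturbance energy. The basic design question is how small this ratio can be made.

For nonlinear plants with delay, the question is usually posed for a T–S model. The filter is then chosen by parallel distributed compensation (PDC), so that it shares the rules and membership functions of the plant.

Successive delay-dependent designs were given in [2]–[6]. Ma, Li, Shen, Guan, Ma and Xia [1] refined them by combining the integral inequality of [7] with bounds on the membership functions. Related approaches use integral quadratic constraints for estimation [8] and delayed feedback [9], or partial integral equations [10]. All of these conditions are only sufficient, so they leave open how far the resulting level is from the optimum. Exact conditions are known for neighbouring problems:

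- positivity of fuzzy summations [11], [12];
- robust stability without delay [13];
- stability with a constant delay [14];
- discrete-time switched systems with observed modes [15].

The last of these, due to Lee and Dullerud, is the closest precedent for this paper. We know of no published exact condition for the problem of [1], where time is continuous and the filter observes the memberships but not the delay.

We give such conditions. Theorem 1 reaches every level above the infimum over PDC filters of all orders. Theorem 2 reaches every level above the infimum over all causal linear finite-gain filters. The main tool is a mean-square inequality for signals sampled at Poisson times. It transfers a discrete-time design to continuous time with vanishing loss, and averaging over the sampling times produces a deterministic fuzzy filter.

Exactness refers to all membership trajectories in a given set, which is the information used in [1]. We do not claim optimality for a prescribed filter order or among filters nonlinear in the measurement. Nor do we claim it when more is known about the memberships, such as their derivatives [16].

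## II. Preliminaries

We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|_T$ for the norm of $L_2(0,T)$.

*Plant.* After fuzzy blending, the $p$-rule model of [1] is

$$
\begin{bmatrix}\dot x(t)\\ y(t)\\ z(t)\end{bmatrix}=S(v(t))\begin{bmatrix}x(t)\\ x(t-\tau(t))\\ w(t)\end{bmatrix},\qquad
S(v)=\sum_{i=1}^p v_iS_i,\qquad
S_i=\begin{bmatrix}A_i&A_{\tau i}&B_i\\ C_i&C_{\tau i}&D_i\\ E_i&E_{\tau i}&0\end{bmatrix}. \tag{1}
$$

Here $y\in\mathbb R^{n_y}$ is measured, $z\in\mathbb R^{n_z}$ is to be estimated, $w$ is the disturbance, and $v$ is the measured membership vector. Fix $h>0$, $\rho\ge0$ and a nonempty compact subset $\mathcal V$ of the unit simplex. A pair $(v,\tau)$ is *admissible* if $v$ is measurable and

$$
v(t)\in\mathcal V,\qquad 0\le\tau(t)\le h,\qquad \tau(t)-\tau(s)\le\rho(t-s)\quad(s\le t). \tag{2}
$$

The membership bounds of [1] correspond to $\mathcal V=\{v:\underline m_{ij}\le v_iv_j\le\bar m_{ij}\}$. A guarantee for all admissible pairs holds, in particular, when the memberships depend on the state.

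The smooth delays of [1], with $0\le\tau<h$ and $\dot\tau\le\rho$, give the same problem. Mollifying and scaling shows that every delay in (2) is an almost-everywhere limit of such delays. Uniform estimates pass to the limit by dominated convergence and Gronwall's inequality.

*Filter.* A *PDC filter* has the form

$$
\dot{\hat x}=\hat A(v)\hat x+\hat B(v)y,\qquad \hat z=\hat C(v)\hat x, \tag{3}
$$

where $\hat A(v)=\sum_jv_j\hat A_j$, and likewise for $\hat B$ and $\hat C$. The dimension of $\hat x$ is free.

More generally, a *causal linear filter* is a family of linear maps $\hat z=F_vy$ on locally square-integrable signals with two properties. The output on $[0,T]$ depends only on $v$ and $y$ on $[0,T]$. There is a *gain bound* $\kappa$ with $\|F_vy\|_T\le\kappa\|y\|_T$ for all admissible $v$ and all $y,T$. We assume neither finite dimension, time invariance, nor continuity in $v$.

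*Fuzzy $H_\infty$ filter problem.* A system is called *stable* if, with zero input, its solutions decay exponentially with constants common to all admissible pairs. Initial functions are continuous and are measured in the maximum norm. Given $\gamma$, we seek a filter such that:

1. the filtering system, formed by the plant and the filter, is stable;
2. with zero initial conditions, for all admissible pairs and all $w,T$,

$$
\|z-\hat z\|_T\le\gamma\|w\|_T. \tag{4}
$$

For a general causal linear filter, the first requirement means stability of the plant. Let $\gamma_{\rm pdc}$ and $\gamma_{\rm lin}$ be the infimal levels over the two classes, with $\inf\emptyset=\infty$.

Rescaling time multiplies $A_i,A_{\tau i},B_i$ by $h$ and preserves $\rho$ and $\gamma$. **From now on $h=1$.** The letter $c$ denotes constants that may change from line to line and are independent of the signals, the horizon and the index $N$ introduced below.

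If the plant is stable and $\dot x=A(v)x+A_\tau(v)x(t-\tau)+g$, then

$$
\|x\|_T+\|x(\cdot-\tau)\|_T\le c\Big(\max_{[-1,0]}|x|+\|g\|_T\Big). \tag{5}
$$

To see this, split $g$ into pieces supported on unit intervals. By Gronwall's inequality, the response to each piece is at most $c$ times its $L_2$ norm on that interval, and afterwards it decays exponentially. Young's convolution inequality gives (5). In particular, stable PDC filters have a gain bound, so $\gamma_{\rm lin}\le\gamma_{\rm pdc}$.

*Sampling.* For an integer $N\ge2$, put

$$
H=N^4,\qquad \delta=1/H,\qquad R=N^6,\qquad L=N^7. \tag{6}
$$

Triangulate the unit simplex into simplices of $\ell^1$ diameter at most $1/N$. Let $\varphi_a$ be the piecewise affine hat function of the vertex $a$. Let $\mathcal A$ be the set of vertices whose hat functions do not vanish identically on $\mathcal V$. For $v\in\mathcal V$,

$$
\sum_{a\in\mathcal A}\varphi_a(v)=1,\qquad \sum_{a\in\mathcal A}\varphi_a(v)a=v,\qquad \varphi_a(v)>0\ \Rightarrow\ |a-v|_1\le1/N. \tag{7}
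$$

For each $a\in\mathcal A$, fix $\check a\in\mathcal V$ with $|a-\check a|_1\le1/N$. A sequence of symbols $(a_k,d_k)\in\mathcal A\times\{0,\dots,H\}$ is an *admissible word* if

$$
d_k-d_j\le\rho(k-j)+1\qquad(j\le k). \tag{8}
$$

Given an admissible pair, extend it to $t<0$ by $\tau=1$ and $v=v_*$, where $v_*\in\mathcal V$ is fixed. Let $\dots<t_{-1}<0<t_0<t_1<\dots$ be a Poisson process of rate $1/\delta$. Give the points conditionally independent marks $a_k$, with $a_k=a$ having probability $\varphi_a(v(t_k))$.

Let $\Pi_t$ denote the marked points strictly before $t$. The Mecke formula [17, Thm. 4.1] gives, for every nonnegative measurable $G$,

$$
\delta\,\mathbb E\sum_{t_k\le T}G(t_k,a_k,\Pi_{t_k})=\int_{-\infty}^T\sum_a\varphi_a(v(t))\,\mathbb E\,G(t,a,\Pi_t)\,dt. \tag{9}
$$

The formula extends to integrable $G$ by linearity. For a random sequence $g$, write $[\![g]\!]^2=\delta\,\mathbb E\sum_{t_k\le T}|g_k|^2$. If $g_k=g(t_k)$ for a deterministic signal vanishing on $t<0$, then $[\![g]\!]=\|g\|_T$.

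The following lemma takes the place of the usual integral inequality.

**Lemma 1.** Let $x$ be locally absolutely continuous and zero for $t\le0$, with $\dot x$ locally square integrable. Set $X_k=0$ for $k\le0$ and

$$
\varepsilon_k=x(t_k)-X_k,\qquad f_k=\dot x(t_k)+\varepsilon_k,\qquad X_{k+1}=X_k+\delta f_k .
$$

There are random integers $d_k\in\{0,\dots,H\}$ satisfying (8) such that, with $\eta_k=x(t_k-\tau(t_k))-X_{k-d_k}$, for every $T$,

$$
[\![\varepsilon]\!]^2\le\frac\delta2[\![f]\!]^2,\qquad [\![\eta]\!]\le\frac{12+4\sqrt\rho}{N}[\![f]\!]. \tag{10}
$$

Moreover, $[\![X]\!]$ and $[\![f]\!]$ are finite.

*Proof.* Put $X(t)=X_k$ on $(t_{k-1},t_k]$, $\varepsilon(t)=x(t)-X(t)$ and $f(t)=\dot x(t)+\varepsilon(t)$. These are functions of $t$ and $\Pi_t$. Since $X_{k+1}=(1-\delta)X_k+\delta(\dot x+x)(t_k)$,

$$
\sup_{t\le T}|X(t)|\le\delta\sum_{0<t_k\le T}|(\dot x+x)(t_k)|.
$$

The right side has a finite second moment, which gives the finiteness claims. Between samples $\dot\varepsilon=\dot x$, and at $t_k$ the function $\varepsilon$ jumps by $-\delta f_k$. Hence

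$$
0\le|\varepsilon(T+)|^2=\int_0^T2\varepsilon^\top\dot x\,dt+\sum_{t_k\le T}\big(\delta^2|f_k|^2-2\delta\varepsilon_k^\top f_k\big).
$$

By (9), the expectation of the right side is $\delta[\![f]\!]^2-2[\![\varepsilon]\!]^2$. This proves the first bound, and therefore also $\|\dot x\|_T\le2[\![f]\!]$.

Next define

$$
r_k=\inf_{j\ge0}\{\tau(t_{k-j})+\rho\delta j\},\qquad d_k=\lfloor r_k/\delta\rfloor .
$$

Then $0\le r_k\le\tau(t_k)$ and $r_k\le r_j+\rho\delta(k-j)$ for $j\le k$, so (8) holds. Put $W_j=t_k-t_{k-j}-j\delta$. Terms with $\rho\delta j>1$ do not affect the infimum. Thus (2) gives

$$
\tau(t_k)-r_k\le\rho\max_{j\le H/\rho}|W_j|,
$$

where the right side is read as zero when $\rho=0$. With $M=N^2$, let

$$
\Theta_k=\max_{j\le2H}|W_j|+\rho\max_{j\le H/\rho}|W_j|+M\delta .
$$

For $d_k\le j<d_k+M$ we then have $|t_k-\tau(t_k)-t_{k-j}|\le\Theta_k$.

On the right side of (9), the successive gaps before $t$ are independent exponential variables of mean $\delta$. There $W_j$ is a martingale with variance $j\delta^2$, and the law of $\Theta$ does not depend on $t$. Doob's $L_2$ inequality gives $(\mathbb E\Theta^2)^{1/2}\le c_\rho N^{-2}$, where $c_\rho=4+2\sqrt\rho$.

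Average the identity

$$
\eta_k=\big[x(t_k-\tau(t_k))-x(t_{k-j})\big]+\varepsilon_{k-j}+\big[X_{k-j}-X_{k-d_k}\big]
$$

over $d_k\le j<d_k+M$, and call the three averages $\eta^{(1)}_k,\eta^{(2)}_k,\eta^{(3)}_k$. Cauchy–Schwarz gives

$$
|\eta^{(1)}_k|^2\le\Theta_k\int_{t_k-1-\Theta_k}^{t_k}|\dot x|^2,\qquad
|\eta^{(2)}_k|^2\le\frac1M\sum_{j=0}^{2H-1}|\varepsilon_{k-j}|^2,\qquad
|\eta^{(3)}_k|^2\le\delta^2M\sum_{j=1}^{2H}|f_{k-j}|^2 .
$$

By (9) and Fubini's theorem,

$$
[\![\eta^{(1)}]\!]^2\le\mathbb E[\Theta(1+\Theta)]\,\|\dot x\|_T^2\le(2c_\rho+1)^2N^{-2}[\![f]\!]^2 .
$$

Summing the other two estimates over $k$ gives $[\![\eta^{(2)}]\!]\le[\![f]\!]/N$ and $[\![\eta^{(3)}]\!]\le\sqrt2[\![f]\!]/N$. The triangle inequality completes the proof. ∎

## III. Main Results

We first derive a sufficient condition. Associate with each admissible word the discrete model

$$
\operatorname{col}(f_k,y_k,z_k)=S(a_k)\chi_k+u_k,\qquad \chi_k=\operatorname{col}(X_k,X_{k-d_k},w_k),\qquad X_{k+1}=X_k+\delta f_k. \tag{11}
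$$

Its state is $Z_k=\operatorname{col}(X_k,\dots,X_{k-H})$. The extra input $u_k$ will absorb the sampling errors. For *gains* $K_l:\mathcal A^{R+1}\to\mathbb R^{n_z\times n_y}$, $0\le l\le R$, put

$$
e_k=z_k-\sum_{l=0}^RK_l(a_k,\dots,a_{k-R})\,y_{k-l}.
$$

The gains do not depend on the delay symbols $d_k$.

Let $S_*=\max_i|S_i|$ and $\nu=2(S_*+1)(14+4\sqrt\rho)/N$. For an admissible word $\sigma=(a_k,d_k)_{k=0}^{L-1}$, define

$$
\begin{aligned}
\Psi_\sigma={}&\frac1{L-R}\sum_{k=R}^{L-1}|e_k|^2-Z_0^\top PZ_0\\
&+\frac1L\sum_{k=0}^{L-1}\Big[Z_k^\top PZ_k-\gamma^2|w_k|^2+\mu\big(\nu^2|\chi_k|^2+\nu^2|f_k|^2-|u_k|^2\big)\Big].
\end{aligned} \tag{12}
$$

Every signal in (11) is a known linear function of $\zeta=\operatorname{col}(Z_0,w_0,u_0,\dots,w_{L-1},u_{L-1})$. Write $\operatorname{col}(e_R,\dots,e_{L-1})=\Gamma_\sigma\zeta$, and write the terms of (12) not involving $e$ as $\zeta^\top\Xi_\sigma\zeta$ with $\Xi_\sigma$ symmetric. Then $\Gamma_\sigma$ is affine in the gains, and $\Xi_\sigma$ is linear in $(P,\mu,\gamma^2)$. Our design condition is the finite LMI system

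$$
P>0,\qquad \mu>0,\qquad
\begin{bmatrix}\Xi_\sigma&\Gamma_\sigma^\top\\ \Gamma_\sigma&-(L-R)I\end{bmatrix}<0
\quad\text{for all admissible words $\sigma$ of length $L$}. \tag{13}
$$

By the Schur complement, the last condition says that each $\Psi_\sigma$ is negative definite.

For a fixed time $t$, let $s_1>s_2>\cdots$ be the Poisson points before $t$, with marks $b_1,b_2,\dots$. Put $s_0=t$ and draw $b_0$ independently with probabilities $\varphi_a(v(t))$. Define the deterministic estimate

$$
\hat z(t)=\mathbb E\sum_{l=0}^RK_l(b_0,\dots,b_R)\,y(s_l),\qquad y(s)=0\ \text{ for } s<0. \tag{14}
$$

**Lemma 2.** If (13) holds, then the plant is stable and the estimate (14) satisfies (4).

*Proof.* Add a forcing term $g$ to the state equation in (1), and let $x,w,g$ vanish for $t\le0$. Take $X_k,f_k,d_k$ from Lemma 1, and let $w_k,y_k,z_k$ be the samples at $t_k$. Almost surely, (11) holds with

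$$
u_k=\big[S(v(t_k))-S(a_k)\big]\chi_k+S(v(t_k))\operatorname{col}(\varepsilon_k,\eta_k,0)+\operatorname{col}(\varepsilon_k+g(t_k),0,0).
$$

Put $G^2=[\![\chi]\!]^2+[\![f]\!]^2$, which is finite. From (7) and (10),

$$
[\![u]\!]\le\frac{S_*}N[\![\chi]\!]+(S_*+1)[\![\varepsilon]\!]+S_*[\![\eta]\!]+\|g\|_T\le\frac\nu2G+\|g\|_T. \tag{15}
$$

Fix a sample path, and let $\bar k$ be the last index with $t_{\bar k}\le T$. Beyond $\bar k$, continue (11) with zero inputs and with the last symbol repeated. This preserves (8).

Add the inequalities $\Psi\le0$ for all windows $\{j,\dots,j+L-1\}$ with $j\le\bar k$. Only finitely many terms are nonzero. Each $k\le\bar k$ lies in $L$ windows, and $e_k$ is counted in $L-R$ of them. The terms containing $P$ with index at most $\bar k$ therefore cancel. The terms with $k>\bar k$ are nonnegative and can be dropped. Multiplying by $\delta$ and taking expectations gives

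$$
[\![e]\!]^2+\mu\nu^2G^2\le\gamma^2\|w\|_T^2+\mu[\![u]\!]^2. \tag{16}
$$

For $g=0$, (15) and (16) give $[\![e]\!]\le\gamma\|w\|_T$. By (14), Jensen's inequality and (9), $\|z-\hat z\|_T\le[\![e]\!]$. This proves (4).

For $w=0$, (15) and (16) give $G\le2\|g\|_T/\nu$. Lemma 1 then yields

$$
\|x\|_T+\|\dot x\|_T\le4G\le8\|g\|_T/\nu. \tag{17}
$$

For the rest of this proof, constants may depend on the fixed $N$. Let $x$ be any unforced solution and put $m(t)=\max_{[t-1,t]}|x|$. The function equal to $\min(t,1)x(t)$ for $t\ge0$ and to zero for $t<0$ solves the forced equation with $g$ supported in $[0,2]$. Gronwall's inequality bounds both the $L_2$ norm of $g$ and $\max_{[0,2]}m$ by $c\,m(0)$. For $t\ge2$,

$$
m(t)^2\le2\int_{t-1}^t(|x|^2+|\dot x|^2).
$$

Hence (17) gives $\sup m\le c\,m(0)$ and $\int_0^\infty m^2\le c\,m(0)^2$.

The admissible class is invariant under time shifts, so $m(T)\le c\,m(t)$ for $t\le T$. Squaring and integrating gives $T\,m(T)^2\le c\,m(0)^2$. Thus $m$ is at least halved over every interval of some fixed length, and the plant is stable. ∎

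*Remark 1.* Gains depending on finitely many past modes are taken from switched systems theory [15], [18], and triangulation of the simplex is used in [12]. Averaging a discrete recursion over a Poisson clock is Jensen's uniformization [19]. The last part of the proof above is a Datko-type argument. Lemma 1 is what allows these tools to handle $L_2$ disturbances and an unmeasured delay with a rate bound.

The next two lemmas prepare the converse. For a sequence $g_0,\dots,g_{J-1}$, let $\bar g$ be the step function equal to $g_k$ on $I_k=[k\delta,(k+1)\delta)$. Write $\|\cdot\|$ for the norm of $L_2(0,J\delta)$, and set $\|g\|=\|\bar g\|$. For a solution of (11), put

$$
Q(Z_k)=|X_k|^2+\frac1\delta\sum_{i=0}^{H-1}|X_{k-i}-X_{k-i-1}|^2,\qquad q=Q(Z_0)^{1/2},\qquad \Delta=\frac{\|w\|}N+\|u\|+q .
$$

The quadratic form $Q$ is positive definite.

**Lemma 3.** Let the plant be stable. There are $c,N_0$ such that the following holds for $N\ge N_0$ and every admissible word of any length $J$. There is an admissible pair $(v^\circ,\tau^\circ)$, with $v^\circ=\check a_k$ on $I_k$, such that every solution of (11) satisfies

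$$
\|\chi\|+\|f\|+\|y\|+\Big(\delta\sum_{k=0}^{J-1}Q(Z_k)\Big)^{1/2}\le c(\|w\|+\|u\|+q), \tag{18}
$$

$$
\|\bar y-y^\circ\|+\|\bar z-z^\circ\|\le c\Delta. \tag{19}
$$

Here $(x^\circ,y^\circ,z^\circ)$ is the response of (1) to $(v^\circ,\tau^\circ,\bar w)$ from zero initial conditions. Consequently, any causal linear filter with level $\gamma_0$ and gain bound $\kappa$ satisfies

$$
\|\bar z-F_{v^\circ}\bar y\|\le\gamma_0\|w\|+c(1+\kappa)\Delta. \tag{20}
$$

*Proof.* For $t\in I_k$, set

$$
\tau^\circ(t)=\min\Big\{1,\ \min_{0\le j\le k}\big[\delta d_j+\rho(t-j\delta)\big]\Big\},
$$

and continue the pair by its final values beyond $J\delta$. The function $\tau^\circ(t)-\rho t$ is nonincreasing, so the pair is admissible. By (8), $\delta(d_k-1)\le\tau^\circ(t)\le\delta(d_k+\rho)$ on $I_k$.

Let $\xi$ be the piecewise linear function on $[-1,J\delta]$ with $\xi(k\delta)=X_k$. Then $\dot\xi=\bar f$ for $t>0$, $\int_{-1}^0|\dot\xi|^2\le q^2$ and $\max_{[-1,0]}|\xi|\le\sqrt2q$. Put $\chi^\circ(t)=\operatorname{col}(\xi(t),\xi(t-\tau^\circ(t)),\bar w(t))$. Cauchy–Schwarz gives

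$$
|\chi^\circ(t)-\bar\chi(t)|^2\le(3+\rho)\delta\int_{\max(t-2,-1)}^t|\dot\xi|^2,
$$

so $\|\chi^\circ-\bar\chi\|\le cN^{-2}(\|f\|+q)$. Since $|a_k-\check a_k|_1\le1/N$, (11) becomes

$$
\operatorname{col}(\dot\xi,\bar y,\bar z)=S(v^\circ)\chi^\circ+g,\qquad \|g\|\le\|u\|+\frac cN(\|\chi\|+\|f\|+q).
$$

Applying (5) to $\xi$ gives $\|\chi^\circ\|\le c(\|w\|+q+\|g\|)$. Therefore

$$
\|\chi\|+\|f\|\le c(\|w\|+\|u\|+q)+\frac cN(\|\chi\|+\|f\|).
$$

For large $N$, the last term is absorbed by the left side. The bound on $\|y\|$ follows from (11). Also $Q(Z_k)=|X_k|^2+\int_{k\delta-1}^{k\delta}|\dot\xi|^2$, so $\delta\sum_kQ(Z_k)\le\|\chi\|^2+\|f\|^2+q^2$. This proves (18).

It follows that $\|g\|\le c\Delta$. Applying (5) to $\xi-x^\circ$ proves (19). Finally, (20) follows from (19), the gain bound and $\|z^\circ-F_{v^\circ}y^\circ\|\le\gamma_0\|w\|$. ∎

**Lemma 4.** Let the plant be stable and let $\gamma_0,c_0\ge0$. There are $c,N_0$, depending only on the plant, $\rho$, $\mathcal V$ and upper bounds for $\gamma_0,c_0$, with the following property. Suppose that $N\ge N_0$ and that some gains satisfy

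$$
\Big(\delta\sum_{k=R}^{L-1}|e_k|^2\Big)^{1/2}\le\gamma_0\|w\|+c_0\Delta \tag{21}
$$

for all admissible words of length $L$ and all $\zeta$. Then (13) is feasible with these gains whenever $\gamma^2>\gamma_0^2+c/N$.

*Proof.* We have $L\delta=N^3$ and $L/(L-R)=N/(N-1)$. Square (21), using $(a+b)^2\le(1+1/N)a^2+(1+N)b^2$. For some $c_1\ge1$,

$$
\frac{L\delta}{L-R}\sum_{k=R}^{L-1}|e_k|^2\le\Big(\gamma_0^2+\frac{c_1}N\Big)\|w\|^2+c_1N(\|u\|^2+q^2).
$$

Choose $\mu=2c_1N$, and choose $P$ so that $Z^\top PZ=Q(Z)/N$. Since $\mu\nu^2\le c/N$, (18) gives

$$
\mu\nu^2(\|\chi\|^2+\|f\|^2)+\delta\sum_{k=0}^{L-1}Z_k^\top PZ_k\le\frac{c_2}N(\|w\|^2+\|u\|^2+q^2).
$$

Consequently,

$$
N^3\Psi_\sigma\le\Big(\gamma_0^2+\frac{c_1+c_2}N-\gamma^2\Big)\|w\|^2+\Big(\frac{c_2}N-c_1N\Big)\|u\|^2+\Big(c_1N+\frac{c_2}N-N^2\Big)q^2 .
$$

With $c=c_1+c_2$ and $N$ large, all three coefficients are negative. ∎

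We now turn to filter design. To obtain a PDC filter, restrict the gains to the multilinear form

$$
K_0=0,\qquad K_l(b_0,\dots,b_R)=\sum_{j_0,\dots,j_l=1}^p(b_0)_{j_0}\cdots(b_l)_{j_l}\,\mathcal K_{j_0\cdots j_l}\qquad(1\le l\le R). \tag{22}
$$

Condition (13) is then an LMI system in $P$, $\mu$, $\gamma^2$ and the matrices $\mathcal K_{j_0\cdots j_l}$.

**Theorem 1.** Consider the plant (1) with the admissible class (2), and let $\gamma>0$.

(a) If (13) is feasible with gains (22) for some $N\ge2$, then the filter problem at level $\gamma$ is solved by the $p$-rule PDC filter

$$
\delta\dot\xi_{j\beta}=-\xi_{j\beta}+v_j\xi_\beta\quad(0\le|\beta|<R),\qquad
\hat z=\sum_{j=1}^p\ \sum_{1\le|\beta|\le R}v_j\,\mathcal K_{j\beta}\,\xi_\beta. \tag{23}
$$

Here $\beta$ runs over strings in $\{1,\dots,p\}$, $|\beta|$ is the length, and $\xi_\emptyset=y$.

(b) Suppose that a PDC filter of any order solves the problem at level $\gamma_0$. Then there are $c,N_0$, depending on the problem data and that filter, such that (13) with (22) is feasible whenever $N\ge N_0$ and $\gamma^2>\gamma_0^2+c/N$.

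Hence these LMIs are feasible for some $N$ if and only if $\gamma>\gamma_{\rm pdc}$, and their infimal levels converge to $\gamma_{\rm pdc}$ as $N\to\infty$.

*Proof.* (a) Given the sampling times, the marks $b_i$ are independent with means $v(s_i)$, by (7). Thus (14) equals the output in (23) with

$$
\xi_{j_1\cdots j_l}(t)=\mathbb E\big[v_{j_1}(s_1)\cdots v_{j_l}(s_l)\,y(s_l)\big].
$$

The gap $t-s_1$ is exponential with mean $\delta$. Given $s_1=s$, the earlier points form a Poisson process on $(-\infty,s)$. Therefore

$$
\xi_{j\beta}(t)=\frac1\delta\int_0^te^{-(t-s)/\delta}v_j(s)\xi_\beta(s)\,ds,
$$

which is (23) with zero initial state. Since $\sum_jv_j=1$, this system has the form (3). It is a finite cascade of stable first-order systems with bounded couplings. Lemma 2 now gives stability of the filtering system and (4).

(b) Let (3) be the given filter and $F_v$ its input-output map. Taking $x=0$ shows that the filter is itself stable. Drive its Euler discretization by the output $y_k$ of (11):

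$$
\hat X_{k+1}=(I+\delta\hat A(a_k))\hat X_k+\delta\hat B(a_k)y_k,\qquad \tilde z_k=\hat C(a_k)\hat X_k,\qquad \hat X_0=0 .
$$

Apply (19) to the filter, regarded as a plant with input $y$, with $u=0$ and $q=0$. The step function of $\tilde z$ is then within $c\|y\|/N$ of $F_{v^\circ}\bar y$. By (18), $\|y\|/N\le c\Delta$. Together with (20), this gives

$$
\|z-\tilde z\|\le\gamma_0\|w\|+c\Delta. \tag{24}
$$

We have $\tilde z_k=\sum_{l=1}^kG_{k,l}y_{k-l}$, where

$$
G_{k,l}=\delta\,\hat C(a_k)\,(I+\delta\hat A(a_{k-1}))\cdots(I+\delta\hat A(a_{k-l+1}))\,\hat B(a_{k-l}).
$$

This is multilinear in $a_k,\dots,a_{k-l}$, because $I+\delta\hat A(a)=\sum_j(a)_j(I+\delta\hat A_j)$. The terms with $l\le R$ therefore define gains of the form (22).

It remains to bound the omitted terms. Choose an integer $T_0$ such that all admissible transition matrices of the filter over time $T_0$ have norm at most $1/4$. The matrices $I+\delta\hat A(a)$ and $e^{\delta\hat A(\check a)}$ differ by at most $c\delta/N$, and both have norm at most $e^{c\delta}$. By telescoping, every product of $T_0/\delta$ Euler factors has norm at most $1/4+c/N\le1/2$ for large $N$. Hence $|G_{k,l}|\le c\delta\,2^{-l\delta/T_0}$.

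Since $R\delta=N^2$, Young's inequality bounds the omitted terms by $c\,2^{-N^2/T_0}\|y\|\le c\Delta$. Thus (24) implies (21), and Lemma 4 proves (b).

If $\gamma>\gamma_{\rm pdc}$, part (b) gives feasibility for all large $N$. Conversely, the LMIs are strict, so feasibility at $\gamma$ implies feasibility at a smaller level. Part (a) then gives $\gamma>\gamma_{\rm pdc}$. ∎

Theorem 1 removes all conservatism except that of the structure (3). To remove this as well, we leave the gains unrestricted and let the filter retain past membership information. For strings $\beta$ in the alphabet $\mathcal A$, consider

$$
\begin{aligned}
&\pi_\emptyset=1,&&\delta\dot\pi_{a\beta}=-\pi_{a\beta}+\varphi_a(v)\,\pi_\beta&&(|a\beta|\le R),\\
&\xi_{0,\beta}=\pi_\beta\,y,&&\delta\dot\xi_{l,a\beta}=-\xi_{l,a\beta}+\varphi_a(v)\,\xi_{l-1,\beta}&&(1\le l\le|a\beta|\le R),
\end{aligned} \tag{25}
$$

$$
\hat z=\sum_{a\in\mathcal A}\ \sum_{|\beta|=R}\ \sum_{l=0}^R\varphi_a(v)\,K_l(a\beta)\,\xi_{l,\beta}. \tag{26}
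$$

The variables $\pi$ are initialized at $\pi_{b_1\cdots b_r}(0)=\prod_i\varphi_{b_i}(v_*)$ and serve as premise variables. The filter state consists of the $\xi_{l,\beta}$ with $l\ge1$.

**Theorem 2.** Consider the plant (1) with the admissible class (2), and let $\gamma>0$.

(a) If (13) is feasible for some $N\ge2$, then (25)–(26) solves the filter problem at level $\gamma$. It is a finite-dimensional T–S filter with direct feedthrough, whose membership functions are $\varphi_a(v)\pi_\beta$ for $a\in\mathcal A$ and $|\beta|=R$.

(b) Suppose that the plant is stable and that a causal linear filter with gain bound $\kappa$ attains the level $\gamma_0$. Then (13) is feasible whenever $N\ge N_0$ and $\gamma^2>\gamma_0^2+c/N$. The constants $c,N_0$ depend only on the plant, $\rho$, $\mathcal V$ and upper bounds for $\gamma_0,\kappa$.

Hence (13) is feasible for some $N$ if and only if $\gamma>\gamma_{\rm lin}$, and its infimal levels $\gamma_N$ converge to $\gamma_{\rm lin}$.

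*Proof.* (a) Condition on $(s_1,b_1)$, as in Theorem 1. This shows that

$$
\pi_\beta(t)=\mathbb P(b_1\cdots b_{|\beta|}=\beta),\qquad
\xi_{l,\beta}(t)=\mathbb E\big[\mathbf 1\{b_1\cdots b_{|\beta|}=\beta\}\,y(s_l)\big]
$$

solve (25), with the stated initial values of $\pi$ and zero initial filter state. Thus (26) equals (14).

The numbers $\varphi_a(v)\pi_\beta$ with $|\beta|=R$ form the joint law of $(b_0,\dots,b_R)$, so they are nonnegative and sum to one. Every time-varying coefficient in the equations for the filter state and output is a linear combination of marginals of this law. This gives the T–S form.

The filter state again obeys a finite cascade of stable first-order systems with bounded couplings. The filter is therefore stable and is a causal linear filter. Lemma 2 completes the proof of (a).

(b) Take an admissible word of length $L$ and a solution of (11). For each $0\le j<L$, let

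$$
U_j=\{j,\dots,\min(j+R,L)-1\}.
$$

Run a fresh copy of the given filter from its own time zero. On $I_i$, feed it the membership vector $\check a_{j+i}$ and the measurement $y_{j+i}$. Let $\hat z^{(j)}_{j+i}$ be the mean of its output over $I_i$. By causality and linearity,

$$
\hat z^{(j)}_{j+i}=\sum_{l=0}^i\Phi_{i,l}(a_j,\dots,a_{j+i})\,y_{j+i-l},
$$

where the matrix functions $\Phi_{i,l}$ depend neither on $j$ nor on the delay symbols. Define

$$
K_l(a_k,\dots,a_{k-R})=\frac1R\sum_{i=l}^{R-1}\Phi_{i,l}(a_{k-i},\dots,a_k),
$$

so that $K_R=0$. For $R\le k<L$,

$$
e_k=\frac1R\sum_{i=0}^{R-1}\big(z_k-\hat z_k^{(k-i)}\big). \tag{27}
$$

Subwords of admissible words are admissible, and averaging over the intervals $I_i$ is a contraction in $L_2$. Writing $\|\cdot\|_{U_j}$ for the sequence norm restricted to $U_j$, we obtain from (20)

$$
\|z-\hat z^{(j)}\|_{U_j}\le\Big(\gamma_0+\frac cN\Big)\|w\|_{U_j}+c\|u\|_{U_j}+c\,Q(Z_j)^{1/2}.
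$$

Each index lies in at most $R$ of the sets $U_j$. Jensen's inequality in (27), followed by Minkowski's inequality in $j$, yields

$$
\begin{aligned}
\Big(\delta\sum_{k=R}^{L-1}|e_k|^2\Big)^{1/2}
&\le\Big(\frac1R\sum_{j=0}^{L-1}\|z-\hat z^{(j)}\|_{U_j}^2\Big)^{1/2}\\
&\le\Big(\gamma_0+\frac cN\Big)\|w\|+c\|u\|+c\Big(\frac1R\sum_{j=0}^{L-1}Q(Z_j)\Big)^{1/2}.
\end{aligned}
$$

Since $1/R=\delta/N^2$, (18) bounds the last term by $c(\|w\|+\|u\|+q)/N\le c\Delta$. This is (21), and Lemma 4 proves (b). The final assertions follow as in Theorem 1. ∎

*Remark 2.* Suppose that the sensors have their own noise channel, in the sense that $B_iW=0$ and $D_iW=I$ for all $i$ and some matrix $W$. The input $w=W\tilde y$ gives $z=0$ and $y=\tilde y$. Every causal linear filter of level $\gamma_0$ therefore has the gain bound $\gamma_0|W|$. For a stable plant, the constants in Theorem 2(b) are then uniform as $\gamma_0\downarrow\gamma_{\rm lin}$, and

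$$
\gamma_{\rm lin}^2\le\gamma_N^2\le\gamma_{\rm lin}^2+c/N\qquad(N\ge N_0).
$$

*Remark 3.* With a regular triangulation, (13) consists of at most $\exp(O(N^7\log N))$ inequalities of dimension $O(N^7)$. The filter (23) has order $n_y(p+\dots+p^R)$. The theorems therefore characterize the achievable performance, but they do not replace low-order designs in computation. The exponents in (6) have not been optimized, and the sufficiency proofs work for any $L>R\ge1$.

## IV. Examples

Both examples are solved analytically, with $\mathcal V$ the whole simplex and $h=1$.

We compare with [1, Thm. 2] in the form that its proof requires. This means positive Lyapunov and slack matrices, the factor $1-\rho$ on the delayed $Y$ term, and the lower bounds $\underline m_{kl}$ in the sum containing its slack matrices $K_{kl}$.

### A. Example 1

Let $y=w$, $z=x$, $A_{\tau i}=0$, $B_i=\operatorname{col}(1,0)$ and

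$$
A_1=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}-1&-10\\0.1&-1\end{bmatrix}.
$$

This pair is uniformly exponentially stable under arbitrary switching, and hence under time-varying convex combinations. It has no common quadratic Lyapunov function; see [20] and [21, Sec. 2.1.5]. A copy of the plant is a PDC filter with zero error. Theorem 1 therefore certifies every $\gamma>0$ for large $N$.

The criterion of [1] certifies no level. In the notation of that paper, it implies $\Upsilon_{ii}<0$. Evaluate this form on the vector whose first four blocks equal $\operatorname{col}(x,0)$ and whose other entries vanish. The term $\tilde\Lambda$ contributes zero, and the $\tilde Y$ terms have a nonnegative sum. It follows that $P_{11}A_i+A_i^\top P_{11}<0$ for $i=1,2$, which is impossible.

### B. Example 2

For $0<\alpha<1$ and any $\rho\ge0$, consider the stable three-rule plant

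$$
\dot x_1=-\alpha x_1+w,\qquad \dot x_2=-x_2+(v_1-v_2)\,x_1(t-\tau(t)),\qquad y=v_3x_1,\qquad z=v_3x_2 .
$$

*Upper bound for $\gamma_{\rm lin}$.* Let $\dot\vartheta=-\vartheta+v_1-v_2$, $\vartheta(0)=0$, and $\hat z=\vartheta y$. Since $|\vartheta|\le1$, this is a causal linear filter. Its error is $v_3r$, where $r=x_2-\vartheta x_1$ satisfies

$$
\dot r=-r+(v_1-v_2)\big[x_1(t-\tau)-x_1(t)\big]-\vartheta\dot x_1 .
$$

Both forcing terms have norm at most $\|\dot x_1\|_T$. Integrating $w^2=(\dot x_1+\alpha x_1)^2$ shows that $\|\dot x_1\|_T\le\|w\|_T$. Hence $\gamma_{\rm lin}\le2$.

*Lower bound for $\gamma_{\rm pdc}$.* Take $\tau=0$ and $T_1=1/\alpha$. Let $w=\alpha+\alpha^2t$ on $[0,T_1]$ and $w=0$ afterwards. Then $x_1=\alpha t$ on $[0,T_1]$, and $\int_0^\infty w^2=7\alpha/3$.

Compare two experiments. Before $T_1$, the first uses only rule 1 and the second only rule 2. Afterwards, both use only rule 3. In both, $y=0$ before $T_1$, so the state of (3) is zero at $T_1$. From then on, the filter receives the same data and gives the same estimate in both experiments. The true outputs for $t\ge T_1$ are

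$$
z(t)=\pm\alpha\,(T_1-1+e^{-T_1})\,e^{-(t-T_1)}.
$$

By the parallelogram law, one of the two errors has energy at least $(1-\alpha)^2/2$. Therefore

$$
\gamma_{\rm pdc}\ge(1-\alpha)\sqrt{\frac3{14\alpha}} .
$$

**Table I. Attenuation levels in Example 2**

| Method | $\alpha=10^{-2}$ | $\alpha=10^{-4}$ | $\alpha=10^{-6}$ |
|---|---|---|---|
| Any PDC filter, of any order | $\ge4.58$ | $\ge46.2$ | $\ge462$ |
| Theorem 2, for large $N$ | every $\gamma>2$ | every $\gamma>2$ | every $\gamma>2$ |

*Remark 4.* The lower bound uses only that the filter stays at rest while $y=0$ and is scheduled by the current memberships. It therefore also holds with more rules, different static membership functions, or direct feedthrough. No better Lyapunov functional or integral inequality can close this gap within those filter classes. Past membership values have been used before in sufficient conditions for fuzzy control [22]. Example 2 shows that they can be necessary for near-optimal filtering.

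## V. Conclusions

For T–S systems with an unmeasured time-varying delay and measured memberships varying freely in a compact set, the LMIs (13) characterize the best attenuation level in two filter classes. With multilinear gains they approach the optimum over PDC filters of all orders. With unrestricted gains they approach the optimum over all causal linear finite-gain filters. Any criterion that guarantees uniform exponential stability and (4) for this uncertainty class, using a filter from either class, is thus matched up to an arbitrarily small loss. The examples show that the improvement can be unbounded. Reducing the size of the LMIs and treating a prescribed filter order are not addressed here.
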